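# Lower Bounds for Learning Equal-Length Pattern Languages from Positive Characteristic Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive characteristic set distinguishes a language within a class by positive examples alone. Equal-length relational pattern languages are known to have such sets, with linearly many words, over alphabets of at least three letters. We extend this result to non-erasing languages over two letters. In all these cases, $(1/2+o(1))n$ words are sufficient and, in the worst case, necessary for patterns of length $n$.

Our main result concerns learners that must be correct on every positive sample containing a suitable set of polynomial size. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no such learner runs in polynomial time and outputs hypotheses of length $\mathrm{poly}(n)\cdot N^{1-\delta}$, where $N$ is the sample size and $\delta>0$. This holds for every representation of hypotheses. For the classes above, the obstacle disappears when negative examples are allowed, and the complexity assumption is necessary if learners may take advice.

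## 1 Introduction

An algorithm that infers a pattern from strings often sees only strings that match the pattern. Two questions then arise: how many well-chosen strings determine the pattern, and whether the pattern can be recovered efficiently from data that contain these strings. This paper studies both questions for relational patterns under the equal-length relation.

A pattern is a string of terminal symbols and variables. It generates words by the substitution of non-empty words [1], or of arbitrary words [19], for its variables. The resulting languages are called *non-erasing* and *erasing*, respectively. Relational patterns [9] add constraints between variables. Under the *equal-length* relation, related variables receive words of the same length. For instance, $x_1ax_2$ with $x_1$ related to $x_2$ generates words whose middle letter is $a$.

Holte et al. [13] showed that, over at least three letters, non-erasing equal-length languages are distinguished by linearly many short words. Mousawi and Zilles [16] introduced the notion of *positive characteristic set* for such sets of words. They proved the corresponding result for erasing languages, and obtained small telltales for a subclass of the erasing languages over two letters. Later they showed that the full erasing class over two letters is not learnable from positive data [17].

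The non-erasing binary case is posed as a question in [16]. Mere existence of positive characteristic sets follows there from Angluin's results [2], but this argument gives no small sets. Jansen et al. [14] list the equivalence problem as decidable only for three or more letters.

The notion in [16] is modelled on de la Higuera's characteristic sets [12]. These come with a polynomial-time learner that is correct on every sample containing them. The definition in [16] keeps only the combinatorial condition. We ask whether its results can be improved to smaller sets, or to efficient learning. We obtain the following answers.

(a) Non-erasing equal-length languages have positive characteristic sets of at most $(n+5)/2$ words over every alphabet with at least two letters, where $n$ is the pattern length (Theorem 1). This settles the binary case. Equivalence is NP-complete over all these alphabets (Corollary 1).

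(b) Some patterns require $n/2-O(\sqrt n)$ words, however long the words may be (Theorem 2). Both bounds also hold for erasing languages over at least three letters. Thus the linear bounds accompanying Theorems 2 and 5 of [16] are optimal.

(c) Our main result is Theorem 3. Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. Then a polynomial-time learner that works from polynomial-size positive characteristic sets must, on some samples, output hypotheses nearly as long as the sample. In particular, it cannot settle on one hypothesis once the characteristic set is present, and in the non-erasing case it cannot output patterns. This holds over every alphabet with at least two letters, already within the subclass treated by the main theorem of [16].

(d) For the classes in (a) and (b), this bound is sharp in three respects (Theorem 4). Hypotheses of length linear in the sample suffice. With negative examples, a polynomial-time learner finds a canonical pattern. If the complexity assumption fails, a learner with advice finds this pattern from positive examples.

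For these classes, then, negative examples are not needed to keep characteristic sets small. Under the stated assumption, they are needed to compute a concise hypothesis efficiently.

Result (c) is not a consequence of the NP-completeness of membership [14]. Angluin's non-erasing patterns also have an NP-complete membership problem, yet the algorithm of Lange and Wiehagen [15] recovers them in polynomial time from any positive sample containing a few suitable shortest words. Angluin and Fisman [3] examine the difference between small distinguishing sets and efficient learners for samples with both labels. Takada [20] showed that linear sets of vectors are learnable from positive examples, and gave evidence that this is computationally hard.

Our description of patterns by monoids of vectors follows [13, 16, 17]. The information-theoretic argument in (c) is adapted from Drucker's theorem on instance compression [7], in the form given by Dell [6]. We apply it to samples instead of problem instances, which lets us handle characteristic sets that are not efficiently computable.

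## 2 Notation and Preliminary Results

Throughout, $\Sigma$ is a fixed finite alphabet containing two distinct letters $a,b$, and $\mathbb N$ includes $0$. Vectors are compared coordinatewise. The *weight* $|v|$ of a vector $v$ over $\mathbb N$ is the sum of its entries. We write $e_i$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $\langle G\rangle$ for the set of finite sums of elements of $G$, including $0$.

### 2.1 Relational Pattern Languages

A *relational pattern* is a pair $\pi=(p,R)$. Here $p$ is a non-empty string of terminals and pairwise distinct variables, and $R$ is a binary relation on these variables. Its *length* is $|\pi|=|p|$. The classes of the equivalence relation generated by $R$ are called *groups*.

A substitution is valid if it gives words of equal length to the variables of each group. The erasing language of $\pi$ consists of the images of $p$ under all valid substitutions. The non-erasing language allows only substitutions by non-empty words. We write $L(\pi)$ for either language, once the semantics is fixed.

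Write $p=\vec x_0c_1\vec x_1\cdots c_m\vec x_m$, with $c_j\in\Sigma$ and possibly empty strings $\vec x_j$ of variables. We use the following terms.

- The *terminal word* is $w=c_1\cdots c_m$.
- The *decomposition* of a group is the vector in $\mathbb N^{m+1}$ that counts its variables in $\vec x_0,\dots,\vec x_m$.
- $M(\pi)$ is the monoid generated by the decompositions of all groups.
- The *offset* $o$ is $0$ in the erasing case. In the non-erasing case it is $(|\vec x_0|,\dots,|\vec x_m|)$, the sum of the decompositions.
- The *frame* of $\pi$ is $(w,o)$.

Any word $w$ of length $m$ and any non-empty finite list of non-zero vectors in $\mathbb N^{m+1}$ describe a relational pattern in this way.

A *split* of a word $u$ is a factorization $u=u_0c_1u_1\cdots c_mu_m$. Its vector is $(|u_0|,\dots,|u_m|)$. Directly from the definitions,
$$
u\in L(\pi)\iff u\text{ has a split whose vector lies in }o+M(\pi). \tag{1}
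$$

An *atom* of $M(\pi)$ is a non-zero element that is not the sum of two non-zero elements. Every element is a sum of atoms, and every atom is the decomposition of some group.

Our upper bounds concern two settings:

- **(N)** non-erasing languages, with $|\Sigma|\ge2$;
- **(E)** erasing languages, with $|\Sigma|\ge3$.

### 2.2 Characteristic Sets and Efficient Learners

A *sample* is a finite non-empty set $S\subseteq\Sigma^*\times\{0,1\}$. Its size is $\|S\|=\sum_{(u,\ell)\in S}(|u|+1)$. It is *consistent* with $L$ if the words labelled $1$ belong to $L$ and those labelled $0$ do not. A *positive* sample uses only the label $1$ and is identified with its set of words.

**Definition 1** ([16]). Finite sets $C_\pi\subseteq L(\pi)$ form a *family of positive characteristic sets* if $C_\pi\subseteq L(\pi')$ and $C_{\pi'}\subseteq L(\pi)$ together imply $L(\pi)=L(\pi')$.

Each such $C_\pi$ is a *telltale* [2], that is, no $\pi'$ satisfies $C_\pi\subseteq L(\pi')\subsetneq L(\pi)$.

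A *learner* is a deterministic algorithm $A$ that maps samples, listed in lexicographic order, to binary strings called *hypotheses*. Each hypothesis denotes a language. The map from hypotheses to languages is arbitrary and need not be computable.

**Definition 2** (adapted from [10, 12]). A learner $A$ *identifies* a set $\mathcal P$ of patterns *from polynomial data* if there are a polynomial $q$ and samples $K_\pi$, for $\pi\in\mathcal P$, such that:

1. $K_\pi$ is consistent with $L(\pi)$, and $\|K_\pi\|\le q(|\pi|)$.
2. $A(S)$ denotes $L(\pi)$ for every sample $S\supseteq K_\pi$ consistent with $L(\pi)$.

Identification *from polynomial positive data* is defined in the same way, with $K_\pi$ and $S$ positive. In either case, the samples $S$ in Condition 2 are called *complete* for $\pi$.

In the positive case, the sets $K_\pi$ satisfy Definition 1, since a sample cannot be complete for two patterns with different languages. We do not require that $K_\pi$ be computable. Unlike [12], we also impose no condition on the output for incomplete samples.

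**Definition 3.** A learner as in Definition 2 is *succinct* if there are a polynomial $r$ and a constant $0<\delta\le1$ such that
$$|A(S)|\le r(|\pi|)\cdot\|S\|^{1-\delta}$$
whenever $S$ is complete for $\pi$. It is *stable* if $A(S)=A(K_\pi)$ for all these $S$.

Succinctness is a size condition of the kind used for Occam algorithms [5]. It holds automatically in two cases.

- A stable polynomial-time learner is succinct, because $|A(K_\pi)|$ is polynomial in $|\pi|$.
- In the non-erasing case, a learner that outputs patterns is succinct, once variables are numbered consecutively. Indeed, the length of a pattern equals the length of its shortest words.

NP/poly is the class of problems accepted in nondeterministic polynomial time with an advice string of polynomial length that depends only on the input length. If $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, then the polynomial hierarchy collapses to its third level [21].

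We use one known result from complexity theory. The *statistical distance* of two distributions is half their $\ell_1$-distance.

**Fact 1** ([4, 11]; see also [18]). *There is a nondeterministic polynomial-time algorithm with polynomial advice that, given two Boolean circuits, behaves as follows. It has an accepting run if their output distributions on uniform inputs have disjoint supports. It has no accepting run if these distributions have statistical distance less than $1/3$.*

This is the standard protocol in which a prover must name the circuit that produced a random output. The protocol is converted to an Arthur–Merlin protocol and amplified, and its coins are then fixed as advice.

## 3 The Size of Positive Characteristic Sets

This section establishes the following matching bounds.

**Theorem 1.** *In Settings (N) and (E), there is a family of positive characteristic sets $C_\pi$, computable from $\pi$ in polynomial time, such that, for $n=|\pi|$,*
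$$|C_\pi|\le (n+5)/2\qquad\text{and}\qquad\|C_\pi\|\le n^2/2+O(n).$$
*All words in $C_\pi$ arise by substituting words of length at most $2$.*

**Theorem 2.** *In Settings (N) and (E), for every $n\ge9$ there is a pattern of length $n$ for which every telltale, and hence every positive characteristic set, has at least $(n-5\sqrt n)/2$ words.*

In Setting (N), every word has length at least $n$. The optimal worst-case total size is therefore $(1/2+o(1))n^2$.

### 3.1 The Upper Bound

The proofs in [13, 16] fill each variable block with a letter different from both neighbouring terminals, which takes three letters. We observe that each neighbour has to be avoided only at its own end of the block. In the non-erasing case, the two ends do not overlap.

**Definition 4.** Fix a frame $(w,o)$ and a vector $v\in\mathbb N^{m+1}$. In Setting (N), assume $v\le o$. The *probe* of $v$ is the word
$$\mathrm{pr}(v)=u_0c_1u_1\cdots c_mu_m,$$
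where $u_j$ is the lexicographically first word of length $o_j+v_j$ satisfying these conditions:

1. If $j\ge1$, then $c_j$ is not among the first $v_j$ letters of $u_j$.
2. If $j<m$, then $c_{j+1}$ is not among the last $v_j$ letters of $u_j$.

In Setting (N), the word $u_j$ exists because $2v_j\le o_j+v_j$, so that each position excludes at most one letter. In Setting (E), each position excludes at most two of at least three letters.

**Example 1.** Let $\Sigma=\{a,b\}$ and $p=x_1ax_2x_3bx_4$, with groups $\{x_1,x_2\}$ and $\{x_3,x_4\}$. In Setting (N), we have $o=(1,2,1)$. The first group has decomposition $(1,1,0)$, whose probe is $ab\cdot a\cdot baa\cdot b\cdot a$.

**Lemma 1.** *The word $\mathrm{pr}(v)$ has exactly one split whose vector is at least $o$. Consequently, for every pattern $\pi$ with frame $(w,o)$,*
$$\mathrm{pr}(v)\in L(\pi)\iff v\in M(\pi).$$

*Proof.* Consider a split with vector $o+v'$, where $v'\ge0$. Relative to the defining split, it moves the terminal $c_j$ to the right by
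$$t_j=\sum_{i<j}(v'_i-v_i).$$
The same formula gives $t_0=t_{m+1}=0$.

Suppose that some $t_j$ is positive, and choose the largest such $j$. Then $t_{j+1}\le0$, so
$$0<t_j=t_{j+1}+v_j-v'_j\le v_j.$$
Hence $c_j$ occurs among the first $v_j$ letters of $u_j$, a contradiction.

Suppose that some $t_j$ is negative, and choose the smallest such $j$. Then $t_{j-1}\ge0$, so
$$0<-t_j=-t_{j-1}+v_{j-1}-v'_{j-1}\le v_{j-1}.$$
Hence $c_j$ occurs among the last $v_{j-1}$ letters of $u_{j-1}$, again a contradiction.

Thus $v'=v$. The second assertion follows from (1). ∎

Let $C_\pi$ consist of the probes of the decompositions of all groups, together with the following shortest words. In Setting (E), add $w$. In Setting (N), add the word obtained by replacing every variable by $a$, and the word obtained by replacing every variable by $b$. Clearly $C_\pi\subseteq L(\pi)$.

**Lemma 2.** *In Settings (N) and (E), there is a polynomial-time procedure with the following property. Given only a sample $S\supseteq C_\pi$ consistent with $L(\pi)$, it returns the frame of $\pi$ and a set $V\subseteq M(\pi)\setminus\{0\}$ containing all atoms of $M(\pi)$.*

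*Proof.* In Setting (E), the shortest positive word in $S$ is $w$. In Setting (N), the shortest positive words in $S$ arise by replacing each variable by one letter. They all agree at the terminal positions of $p$, and the two words added to $C_\pi$ differ at every other position. This determines the frame.

Let $V$ be the set of non-zero vectors whose probes are positive examples in $S$. By Lemma 1, $V\subseteq M(\pi)$. Since $V$ contains every decomposition, it contains every atom.

To compute $V$, take each positive word $u$ and match $c_1,\dots,c_m$ as early as the lower bounds $o$ on the gaps permit. If $u$ has a split with vector at least $o$, this produces one, say with vector $o+v$. By Lemma 1, $u$ is a probe exactly if $\mathrm{pr}(v)$ is defined and equals $u$. ∎

*Proof of Theorem 1.* Suppose $C_\pi\subseteq L(\pi')$ and $C_{\pi'}\subseteq L(\pi)$. Lemma 2 applies to $S=C_\pi\cup C_{\pi'}$ for both patterns. Thus their frames coincide and $M(\pi)=\langle V\rangle=M(\pi')$. By (1), $L(\pi)=L(\pi')$.

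Let $\pi$ have $\kappa$ distinct decompositions, of which $f$ have weight $1$. Since $f\le m+1$,
$$n\ge m+f+2(\kappa-f)\ge2\kappa-1.$$
Hence $|C_\pi|\le\kappa+2\le(n+5)/2$. The probe of a decomposition $g$ has length at most $n+|g|$, and the weights $|g|$ sum to at most $n$. This gives $\|C_\pi\|\le(\kappa+2)(n+1)+n$.

Finally, each probe in $C_\pi$ is obtained by giving the variables of one group one letter more than their minimum length. ∎

The first paragraph of this proof also shows that, in both settings, *two patterns generate the same language if and only if they have the same frame and the same monoid.*

### 3.2 The Lower Bound

A long word can in general carry information about many groups at once. We choose groups for which it cannot.

*Proof of Theorem 2.* Let $d=\lfloor\sqrt n\rfloor-1$ and $m=n-d^2-d-2$. Then $m\ge d-1$. Define $\pi$ by the terminal word $a^m$ and the following groups:

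- one group with decomposition $e_i+e_j$ for each pair $0\le i\le j<d$;
- one spare group with decomposition $2e_0$.

This pattern has length $m+d(d+1)+2=n$.

For $i<j<d$, obtain $\pi_{ij}$ by merging the group of $e_i+e_j$ with the spare group. The frame is unchanged, and $M(\pi_{ij})\subseteq M(\pi)$. Every decomposition of $\pi_{ij}$ has weight at least $2$ and differs from $e_i+e_j$, so $e_i+e_j\notin M(\pi_{ij})$. By (1) and Lemma 1, $L(\pi_{ij})\subsetneq L(\pi)$.

*Claim.* Every $v\in M(\pi)\setminus M(\pi_{ij})$ has support exactly $\{i,j\}$.

*Proof of Claim.* Write $v$ as a sum of decompositions of $\pi$, using $e_i+e_j$ as rarely as possible. It is used at least once, so the support contains $i$ and $j$.

If the support contains another index $k$, then the sum has a term $e_k+e_l$. If $l\ne j$, replace this term and one copy of $e_i+e_j$ by $e_i+e_l$ and $e_j+e_k$. If $l=j$, replace them by $e_i+e_k$ and $2e_j$. Either replacement contradicts minimality. ∎ *(Claim)*

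By the claim and (1), each word of $L(\pi)$ lies outside at most one of the languages $L(\pi_{ij})$. A telltale must contain a word outside each of them. Its cardinality is therefore at least
$$\binom d2\ge\frac{(\sqrt n-2)(\sqrt n-3)}2\ge\frac{n-5\sqrt n}2.\qquad∎$$

## 4 A Lower Bound for Efficient Learning from Positive Data

Let $\mathcal P_{aaa}$ be the set of patterns in which every maximal block of terminals is $aaa$, and every group has at least two variables in every maximal block of variables. These patterns satisfy the structural conditions of [16, Theorem 6]. Our main result already holds for this subclass.

**Theorem 3.** *Let $|\Sigma|\ge2$, and fix either the erasing or the non-erasing semantics. Suppose that a succinct learner identifies $\mathcal P_{aaa}$ from polynomial positive data and runs in polynomial time, possibly with polynomial advice. Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

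The idea is as follows. Positive examples show that certain vectors belong to $M(\pi)$, but not which of them are redundant. A succinct learner must forget most of a large sample. If an added set of examples reliably changes its output, in the presence of many redundant ones, then that set is not redundant. We turn this into a short proof of a coNP statement.

### 4.1 The Hard Patterns

An instance of *Exact Cover by 3-Sets* consists of a number $s\ge1$, in unary, and a subset $\mathcal F$ of the set $\mathcal T$ of all three-element subsets of $\{1,\dots,3s\}$. It is *solvable* if some subfamily of $\mathcal F$ partitions $\{1,\dots,3s\}$. Solvability is NP-complete [8].

**Lemma 3.** *From $(s,\mathcal F)$ one can compute in polynomial time a pattern $\pi_{\mathcal F}\in\mathcal P_{aaa}$, whose length depends only on $s$, such that under either semantics:*

1. *if $\mathcal F$ is solvable, then $L(\pi_{\mathcal F})=L(\pi_{\mathcal T})$;*
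2. *if $\mathcal F$ is not solvable, then $L(\pi_{\mathcal F})\supsetneq L(\pi_{\mathcal T})$.*

*Proof.* Use $d=3s+|\mathcal T|$ coordinates, one for each point $i$ and one for each triple $T$. Put
$$
h_T=e_T+\sum_{i\in T}e_i,\qquad
g_{\mathcal F}=\sum_{i=1}^{3s}e_i+\sum_{T\in\mathcal F}e_T,\qquad
M_*=\langle h_T,e_T\mid T\in\mathcal T\rangle .
$$
The equation $g_{\mathcal F}=\sum_T(x_Th_T+y_Te_T)$ over $\mathbb N$ says two things. First, $x_T+y_T$ equals $1$ for $T\in\mathcal F$ and $0$ otherwise. Second, $\sum_{T\ni i}x_T=1$ for every point $i$. Therefore
$$g_{\mathcal F}\in M_*\iff\mathcal F\text{ is solvable}. \tag{2}$$

Let the list $G_{\mathcal F}$ contain all vectors $h_T$, all vectors $e_T$, the vector $g_{\mathcal F}$, and a second copy of $e_T$ for every $T\notin\mathcal F$. The sum of this list does not depend on $\mathcal F$. By (2), the list generates $M_*$ if $\mathcal F$ is solvable, and a strictly larger monoid otherwise. Note that $\mathcal T$ itself is solvable.

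The map $\Phi(v)=v+2|v|\mathbf 1$ is additive. It is injective because $|\Phi(v)|=(2d+1)|v|$. Let $\pi_{\mathcal F}$ have $d$ variable blocks, separated by $aaa$. For each entry $v$ of $G_{\mathcal F}$, it has one group, with $\Phi(v)_j$ variables in block $j$.

Then $\pi_{\mathcal F}\in\mathcal P_{aaa}$. Its length is $O(s^6)$, and its length and frame depend only on $s$. Ignoring the zero coordinates inside the blocks $aaa$, its monoid is $\Phi(\langle G_{\mathcal F}\rangle)$. By (1), this proves Statement 1 and the inclusion in Statement 2.

If $\mathcal F$ is not solvable, choose $v\in M(\pi_{\mathcal F})\setminus M(\pi_{\mathcal T})$ and fill gaps of lengths $o+v$ with the letter $b$. Every $a$ in the resulting word is needed as a terminal, so the word has only one split. By (1), it belongs to $L(\pi_{\mathcal F})\setminus L(\pi_{\mathcal T})$. ∎

**Corollary 1.** *In Settings (N) and (E), equivalence of patterns is NP-complete.*

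*Proof.* Hardness follows from Lemma 3. For membership in NP, compare the frames, and guess a representation of each decomposition of either pattern as a sum of decompositions of the other. This suffices by the observation at the end of Section 3.1. ∎

The patterns in Lemma 3 are also congruous in the sense of [16]. Hence the inclusion test of [16, Theorem 8] cannot run in polynomial time unless $\mathrm P=\mathrm{NP}$. The efficiency remark in Section 4.2.2 of that paper should be read as a bound on the number of membership tests.

### 4.2 Proof of Theorem 3

Let $A$ be the learner, with $q$, $r$, $\delta$ and the sets $K_\pi$ as in Definitions 2 and 3. Fix $s$, and let $n$ be the common length of the patterns in Lemma 3. Write
$$Q=q(n),\qquad L_*=L(\pi_{\mathcal T}),\qquad K_*=K_{\pi_{\mathcal T}}.$$

Let $\mathcal B$ be the set of all positive samples $B\subseteq L_*$ with $\|B\|\le Q$. Each can be written with at most $Q$ symbols from $\Sigma\cup\{\#\}$, so $\log_2|\mathcal B|=O(Q)$.

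Let $t$ be the least positive integer with
$$r(n)\bigl((t+1)Q\bigr)^{1-\delta}+1\le t/36. \tag{3}$$
Since $\delta$ is a positive constant, $t$ is bounded by a polynomial in $s$.

For a tuple $\vec D=(D_1,\dots,D_{t-1})\in\mathcal B^{t-1}$ and any positive sample $B$, consider the random hypotheses
$$
X(\vec D)=A\Bigl(K_*\cup\bigcup_{i\in J}D_i\Bigr),\qquad
Y(\vec D,B)=A\Bigl(K_*\cup B\cup\bigcup_{i\in J}D_i\Bigr),
$$
where $J$ is a uniformly random subset of $\{1,\dots,t-1\}$. We say that $\vec D$ *hides* $B$ if their distributions have statistical distance less than $1/3$.

The argument rests on three claims.

*Claim 1.* If $\mathcal F$ is not solvable, then $X(\vec D)$ and $Y(\vec D,K_{\pi_{\mathcal F}})$ have disjoint supports, for every $\vec D\in\mathcal B^{t-1}$.

*Claim 2.* For any $B_1,\dots,B_t\in\mathcal B$, there are at least $t/2$ indices $i$ such that $(B_j)_{j\ne i}$ hides $B_i$.

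*Claim 3.* There is a set $\mathcal D\subseteq\mathcal B^{t-1}$ of at most $1+\log_2|\mathcal B|$ tuples such that every $B\in\mathcal B$ is hidden by some tuple in $\mathcal D$.

*Proof of Claim 1.* Every sample used in $X(\vec D)$ contains $K_*$ and lies in $L_*$. Thus every value of $X(\vec D)$ denotes $L_*$.

Every sample used in $Y(\vec D,K_{\pi_{\mathcal F}})$ contains $K_{\pi_{\mathcal F}}$. It lies in $L(\pi_{\mathcal F})$, because $L_*\subseteq L(\pi_{\mathcal F})$. Thus every value of $Y(\vec D,K_{\pi_{\mathcal F}})$ denotes $L(\pi_{\mathcal F})$. The two languages differ by Lemma 3. ∎ *(Claim 1)*

*Proof of Claim 2.* Let $Z_1,\dots,Z_t$ be independent uniform bits, and let
$$H=A\Bigl(K_*\cup\bigcup_{i:\,Z_i=1}B_i\Bigr).$$
The sample is always complete for $\pi_{\mathcal T}$ and has size at most $(t+1)Q$. By succinctness and (3), $H$ has length at most $t/36-1$. It therefore takes fewer than $2^{t/36}$ values.

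Write $I$ for mutual information in bits. Since the $Z_i$ are independent,
$$\sum_{i=1}^t I(Z_i;H)\le I(Z_1,\dots,Z_t;H)\le t/36.$$

Conditioned on $Z_i=0$ and on $Z_i=1$, the variable $H$ is distributed as $X((B_j)_{j\ne i})$ and as $Y((B_j)_{j\ne i},B_i)$, respectively. Let $\Delta_i$ be the statistical distance between these two distributions. Each has distance $\Delta_i/2$ from their average, which is the distribution of $H$.

The quantity $I(Z_i;H)$ is the mean of their Kullback–Leibler divergences from this average. Pinsker's inequality gives
$$I(Z_i;H)\ge2(\Delta_i/2)^2=\Delta_i^2/2.$$
Hence $\sum_i\Delta_i^2\le t/18$, and at most $t/2$ indices satisfy $\Delta_i\ge1/3$. ∎ *(Claim 2)*

*Proof of Claim 3.* Let $\mathcal U\subseteq\mathcal B$ be non-empty, and draw $B_1,\dots,B_t$ independently and uniformly from $\mathcal U$. By Claim 2, there is an index $i$ such that $(B_j)_{j\ne i}$ hides $B_i$ with probability at least $1/2$. By independence, some fixed value of $(B_j)_{j\ne i}$ hides at least half of the members of $\mathcal U$.

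Start with $\mathcal U=\mathcal B$. Add such a tuple to $\mathcal D$, remove from $\mathcal U$ the samples it hides, and repeat. After at most $1+\log_2|\mathcal B|$ rounds, $\mathcal U$ is empty. ∎ *(Claim 3)*

We can now recognize unsolvable instances nondeterministically. For each relevant $s$, the advice contains $Q$, $K_*$ and $\mathcal D$. It also contains the advice for $A$ and for Fact 1, for all input lengths that occur below. Its total length is polynomial.

On input $(s,\mathcal F)$, the algorithm proceeds as follows.

1. Guess a positive sample $B$ with $\|B\|\le Q$. Guess and check substitutions showing that $B\subseteq L(\pi_{\mathcal F})$.
2. For each $\vec D\in\mathcal D$, build two circuits that compute $X(\vec D)$ and $Y(\vec D,B)$ from the indicator bits of $J$. Pad hypotheses injectively to a common length.
3. Accept if the algorithm of Fact 1 accepts each of these pairs.

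All steps take polynomial time, since $A$ runs in polynomial time.

If $\mathcal F$ is not solvable, the guess $B=K_{\pi_{\mathcal F}}$ leads to acceptance by Claim 1.

If $\mathcal F$ is solvable, then $L(\pi_{\mathcal F})=L_*$. Every $B$ that passes Step 1 therefore belongs to $\mathcal B$. By Claim 3, some tuple in $\mathcal D$ hides $B$, so Step 3 does not accept.

Thus a coNP-complete problem belongs to NP/poly, which proves Theorem 3. ∎

## 5 Matching Upper Bounds for Efficient Learning

We now show that Theorem 3 needs each of its ingredients: the exponent below $1$, the restriction to positive data, and the complexity assumption.

**Theorem 4.** *In Settings (N) and (E), the following hold for the set of all patterns.*

1. *Some polynomial-time learner identifies it from polynomial positive data, with hypotheses of length $O(\|S\|)$.*
2. *Some stable polynomial-time learner that outputs patterns identifies it from polynomial data. For a pattern $\pi$ of length $n$, the set $K_\pi$ consists of $C_\pi$ and at most $n^2/8$ negative examples.*
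3. *If $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, then some stable polynomial-time learner with polynomial advice that outputs patterns identifies it from polynomial positive data. If $\mathrm{NP}=\mathrm{coNP}$, no advice is needed.*

*Proof.* For Statement 1, take $K_\pi=C_\pi$. Output the frame $(w,o)$ and the set $V$ from Lemma 2, with all numbers in unary. This hypothesis denotes the set of words having a split with vector in $o+\langle V\rangle$, which is $L(\pi)$. Each vector takes space linear in the length of its probe, so the total length is $O(\|S\|)$.

For Statements 2 and 3, we first note that the frame and the atoms of $M(\pi)$ determine a pattern for $L(\pi)$. Take the terminal word $w$ and one group for each atom, in a fixed order. In Setting (N), add one more group, whose decomposition is $o$ minus the sum of the atoms, unless this vector is zero. This vector is the sum of the remaining decompositions of $\pi$, so it belongs to $M(\pi)$. The resulting pattern has the same frame and monoid as $\pi$, and a learner that always outputs it is stable.

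It remains to select the atoms from $V$. Process $V$ in order of increasing weight. When $v$ is considered, let $G_v$ be the set of accepted vectors of weight less than $|v|$. Suppose that the acceptance test has two properties:

(i) It rejects $v$ whenever $v\in\langle G_v\rangle$.

(ii) It accepts $v$ whenever $v$ is an atom and $G_v$ is the set of all atoms of smaller weight.

Every non-atom in $V$ is a sum of atoms of smaller weight. By induction on the weight, exactly the atoms are accepted. We give such a test for each statement.

*Statement 2.* For any two distinct atoms $g'\le g$, add $\mathrm{pr}(g-g')$ to $C_\pi$ as a negative example. Since $g$ is an atom, $g-g'\notin M(\pi)$, so the label is correct by Lemma 1. There are at most $(n+1)/2$ atoms, and hence at most $n^2/8$ such examples, each of length at most $2n$.

The test accepts $v$ if, for every $g'\in G_v$ with $g'\le v$, the word $\mathrm{pr}(v-g')$ is a negative example in $S$. Property (ii) holds by construction.

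For (i), suppose $v\in\langle G_v\rangle$. Then $v-g'\in M(\pi)$ for some $g'\in G_v$. The probe of $v-g'$ belongs to $L(\pi)$ and cannot be a negative example.

*Statement 3.* The set of pairs $(v,G)$ with $v\notin\langle G\rangle$, written in unary with $G$ sorted, belongs to coNP. By assumption, such pairs have certificates $z\in\{a,b\}^+$ of polynomial length that can be checked in polynomial time with polynomial advice. If $\mathrm{NP}=\mathrm{coNP}$, the check needs no advice.

For each atom $g$, choose a certificate $z$ showing that $g$ is not generated by the atoms of smaller weight. Add to $C_\pi$ the word obtained by substituting $z$ for every variable of $\pi$. This word belongs to $L(\pi)$ and has polynomial length.

The test accepts $v$ if some substring of a word in $S$ is a valid certificate for $v\notin\langle G_v\rangle$. There are only polynomially many substrings to check. Property (i) follows from the soundness of certificates, and (ii) follows from the choice of the added words. ∎

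Together, Theorems 3 and 4 give an exact characterization.

**Corollary 2.** *In Settings (N) and (E), the following statements are equivalent.*

1. *Some succinct polynomial-time learner with polynomial advice identifies all equal-length patterns from polynomial positive data.*
2. $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

## 6 Conclusions

The linear-size positive characteristic sets of [13, 16] extend to non-erasing languages over two letters. In Settings (N) and (E), their optimal worst-case cardinality is $(1/2+o(1))n$. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, however, neither these sets nor any other positive sets of polynomial size support an efficient learner with succinct hypotheses. Quadratically many negative examples remove this obstacle, because they certify that a group is not redundant.

Two questions remain open. First, we do not know how many negative examples an efficient succinct learner needs. Our proof excludes only the case of none, and Theorem 4 uses up to $n^2/8$. Second, for learners without advice there is a gap between the sufficient condition $\mathrm{NP}=\mathrm{coNP}$ and the necessary condition $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

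The proof of Theorem 3 uses only the two properties in Lemma 3 and the fact that membership is in NP. It therefore applies to any other relation with membership in NP for which such a family of patterns can be constructed.
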